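# How Much Can Preference Selection Accelerate DPO? One Bit per Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection for preference learning favors pairs on which the model's implicit reward margin is far from the explicit one. Huang et al. (2025) support this principle by proving that, in tabular DPO with optimal learning rates, selecting the largest gap is more than twice as fast as uniform sampling. We determine how fast the *best* sampler is in their setting. With $n$ responses, both of their samplers need order $n$ pairs per prompt to halve the error in the worst case. We show that, for every $n$ that is not a power of two, the optimal asymptotic cost is **exactly one pair per halving**. The optimum is attained by a fixed list of pairs that never looks at either margin. The largest possible speed-up over uniform sampling is therefore $(2\ln 2)n+O(1)$, and largest-gap selection misses it by a factor of order $n$. We also achieve this rate without line search, and show that step errors of relative size $\delta$ cap the speed-up of every sampler at $O(\log(1/\delta))$.

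## 1. Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) learns from pairs of responses, and its speed depends on which pairs it sees. Huang et al. (2025) score a pair by the gap between its explicit and implicit reward margins. To justify this score, they study a contextual bandit in which each step fits one pair with the optimal learning rate. They prove that the *adversarial sampler*, which takes the pair with the largest gap, needs fewer than half as many steps as the uniform sampler.

The largest gap gives the largest immediate decrease in error, so one might expect it to be nearly the best choice. However, fitting a pair also changes the gaps available to later steps. This leads to the question of this paper:

*With the update rule held fixed, how much acceleration can the choice of pairs provide, and does the largest gap come close to it?*

We answer it with the *cancellation schedule*, an explicit list of pairs that depends only on the problem size and the target accuracy. At high accuracy, almost all of its steps revisit three responses at a time and make almost no immediate progress. Those steps prepare a cancellation, which a short final phase then carries out on all responses.

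| Sampler | Uses the margins? | Worst-case pairs per prompt per halving, as $\varepsilon\to0$ |
|---|---|---|
| Uniform | No | $(2\ln2)n+O(1)$ |
| Largest gap | Yes | $\Theta(n)$ |
| **Cancellation schedule** | **No** | **1** |
| Any sampler | Allowed | At least 1 |

*Table 1: Rates for $n$ responses, where $n$ is not a power of two.*

The DPO step in this setting averages two coordinates of an error vector, so our result is also a theorem about gossip averaging. The closest earlier work there is by G. Shi et al. (2016). They show that a fixed sequence of pairwise averagings can reach exact consensus if and only if $n$ is a power of two, and that $\frac n2\log_2 n$ steps are then optimal. For general $n$, the guarantees we know of are of order $n\log(1/\varepsilon)$ (Appendix A). We determine the optimal length to be $\Theta(n\log n+\log(1/\varepsilon))$ for $\varepsilon\le 1/n$, with leading term $\log_2(1/\varepsilon)$ as $\varepsilon\to0$.

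## 2. Preliminaries

**Contextual bandit setting.** We use the setting of Huang et al. (2025, §3.3 and Appendix C). There are $m$ prompts, $n$ responses, and rewards $r(x,y)\in[0,1]$. The policy is a tabular softmax with parameter $\theta$, started at the uniform reference policy $\theta^0=0$. With KL parameter $\beta$, put $\xi=\beta\theta-r$. Their gap metric and error function are
$$
M_1(x,y,y')=|\xi_{xy}-\xi_{xy'}|,\qquad
\mathrm{Dist}^2=\frac1{mn^2}\sum_{x,y,y'}M_1(x,y,y')^2=\frac2{mn}\sum_x\|\xi_x\|_c^2 .
$$
Here $\|z\|_c$ is the Euclidean norm of $z$ after its mean is subtracted. We write $\mathrm{Dist}_t$ for the error after $t$ steps.

**The DPO step.** For a selected triple $(x,y,y')$, let $u=r(x,y)-r(x,y')$ and $g=\xi_{xy}-\xi_{xy'}$, and let $\sigma$ be the logistic function. A gradient step on the pair's DPO loss, with Bradley–Terry probabilities as labels, preserves $\xi_{xy}+\xi_{xy'}$ and all other coordinates. It replaces $g$ by
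$$
g'=g-\eta\beta^2\big(\sigma(u+g)-\sigma(u)\big). \tag{1}
$$
The optimal learning rate $\eta$ of Huang et al. is exact line search, which makes $g'=0$. Thus **a step replaces $\xi_{xy}$ and $\xi_{xy'}$ by their average**. We use this learning rate until §4.

**Samplers.** A sampler *reaches accuracy $\varepsilon$ in $T$ steps* if $\mathbb E\,\mathrm{Dist}_T^2\le\varepsilon^2\mathrm{Dist}_0^2$ for every reward function. The least such $T$ is denoted by

- $T_u(\varepsilon)$ for the uniform sampler;
- $T_{adv}(\varepsilon)$ for the sampler that maximizes $M_1$;
- $T_{opt}(\varepsilon)$ for the best sampler, which may be randomized and may know $r$ and $\theta$;
- $T_{fix}(\varepsilon)$ for the best fixed list of triples, chosen without knowing $r$.

Huang et al. prove that $\mathbb E\,\mathrm{Dist}_t^2=(1-\frac1{mn})^t\mathrm{Dist}_0^2$ for the uniform sampler, and that $\mathrm{Dist}_t^2\le(1-\frac2{mn})^t\mathrm{Dist}_0^2$ for the adversarial one.

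**Notation.** We write $\log=\log_2$ and $L=\log(1/\varepsilon)$, and assume $L\ge1$. The letter $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The indicator vector of a set $A$ is $\mathbf 1_A$, that of an index $p$ is $\mathbf 1_p$, and $\mathbf 1$ is the all-ones vector.

A *word* is a finite list of pairs of responses for one prompt. We identify it with the product $W$ of its averaging matrices. Its norm $\|W\|_c$ is the operator norm on mean-zero vectors. Words fix constant vectors and never increase $\|\cdot\|_c$.

Any $2^k$ coordinates can be averaged exactly in $k2^{k-1}$ steps, by averaging along each direction of a hypercube in turn (G. Shi et al., 2016). This settles the powers of two. From now on, **$n\ge3$ is not a power of two**.

## 3. The Cancellation Schedule

§3.1 describes the schedule and §3.2 illustrates it for five responses. §3.3 states its guarantee and the matching lower bounds.

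### 3.1 Schedule Formulation

Let $N$ be the power of two with $N<n<2N$. Write $n=2^\nu n'$ with $n'\ge3$ odd, and let $d$ be Euler's totient of $n'$. Then $d$ is even, $d<n$, and $n'$ divides $2^d-1$.

**Collapse.** Average a set $B$ of $N$ responses exactly, and then average a second set of $N$ responses that contains the rest. The outcome has two values, whose difference is proportional to
$$
\phi_B(z)=\sum_{i\in B}z_i-\frac Nn\sum_{i=1}^n z_i .
$$
We use this operation twice. The first collapse turns the unknown error into a *known* vector, up to shift and scale, which is why no margins are needed. The last collapse makes the whole error small, provided the single number $\phi_B$ has been made small.

**Amplification.** Between the collapses we work with vectors of the form
$$
\mathbf 1_A+\kappa(\mathbf 1_p-\mathbf 1_q),\qquad p,q\in A,\quad p\ne q. \tag{2}
$$
We call the second term the *marker* and $\kappa$ its *amplitude*. Averaging can shrink the background $\mathbf 1_A$ faster than the marker. After rescaling, this doubles $\kappa$ in $O(n)$ steps.

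**Tuning.** If $B$ contains exactly one of $p,q$, then $\phi_B$ vanishes at one amplitude, a fraction with denominator $n$. Its binary expansion is eventually periodic with period $d$. We approximate it using
$$
(1-2^{-d})\prod_{i=0}^{J-1}\big(1+2^{-d2^i}\big)=1-2^{-d2^J}. \tag{3}
$$
Four responses suffice to multiply the amplitude by $(1+2^{-f})/8$ in $f+5$ steps, for any even $f\ge2$. The product in (3) therefore gives $d2^J$ correct bits in about $d2^J$ steps. The factors $1/8$ are paid for in advance by only $3J$ doublings.

> **Algorithm 1: One block of the cancellation schedule**
>
> **Input:** $n\ge5$ and $J\ge0$.
>
> 1. Collapse the error to a two-valued vector.
> 2. Create a marker and double its amplitude $O(\log n+J)$ times.
> 3. Multiply the amplitude by one period of the target, then by the $J$ factors $1+2^{-d2^i}$ in (3). Remove the surplus powers of two.
> 4. Collapse again, using a set $B$ that splits the marker.
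>
> **Return:** a word $W$ with $\|W\|_c\le2^{-d2^J}$.

### 3.2 An Illustrative Example

For $n=5$, the vector (2) is $(1+\kappa,\,1-\kappa,\,1,\,1,\,0)$, whose mean is $4/5$. If $\kappa$ were $1/5$, the second entry would equal the mean, and averaging the other four entries would remove all error. Tuning produces the following approximations, with the powers of two supplied by amplification.

| Factor applied | Tuning steps | $\kappa$ | $1/5-\kappa$ |
|---|---|---|---|
| $3/16$ | 8 | $3/16$ | $2^{-4}/5$ |
| $1+2^{-4}$ | 9 | $51/256$ | $2^{-8}/5$ |
| $1+2^{-8}$ | 13 | $13107/65536$ | $2^{-16}/5$ |

The next factors give 16 more bits in 21 steps, 32 more bits in 37 steps, and so on.

### 3.3 Theoretical Analysis

**Convergence rates.** Concatenating blocks gives our main result. The proofs for this subsection are in Appendices B.1 and B.2.

**Theorem 3.1.** *Let $n\ge3$ not be a power of two. For all $m\ge1$ and $\varepsilon\le1/2$,*
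$$
mL\;\le\;T_{opt}(\varepsilon)\;\le\;T_{fix}(\varepsilon)\;\le\;m\cdot\min\Big\{L+Cn\log^2(n+L),\;\;C(L+n\log n)\Big\}.
$$
*If $\varepsilon\le1/n$, then $T_{fix}(\varepsilon)=\Theta\big(m(L+n\log n)\big)$.*

In particular, $T_{fix}/T_{opt}\to1$ as $\varepsilon\to0$. Knowing every margin does not improve the leading term of the worst-case cost.

**Relationship with existing samplers.** The theorem determines the largest acceleration that selection can provide.

**Corollary 3.2.** *For fixed $m$ and $n$,*
$$
\lim_{\varepsilon\to0}\frac{T_u(\varepsilon)}{T_{opt}(\varepsilon)}=\frac{2\ln2}{-m\ln(1-\frac1{mn})}=(2\ln2)n+O(1),
\qquad
\liminf_{\varepsilon\to0}\frac{T_{adv}(\varepsilon)}{T_{fix}(\varepsilon)}\ge\Big\lfloor\frac n3\Big\rfloor .
$$

**Relationship with gossip averaging.** The *lower spectral radius*, or joint spectral subradius, of a set of matrices is the least exponential growth rate of their products (Jungers, 2009). For pairwise averaging, it is the same for all $n$ that are not powers of two.

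**Corollary 3.3.** *We have*
$$
\lim_{t\to\infty}\ \min_{W\text{ of length }t}\|W\|_c^{1/t}=\frac12 .
$$
*Moreover, one infinite list of triples achieves $\mathrm{Dist}_t\le2^{-(1-o(1))t/m}\,\mathrm{Dist}_0$ for every reward function.*

## 4. Beyond Exact Line Search

The schedule relies on cancellation, so we examine how accurately each pair must be fitted. The proofs are in Appendix B.3.

**Precomputed learning rates.** Consider the learning rate $\eta=1/(\beta^2\sigma'(u))$. It depends only on the pair's preference probability and can be set before training. It cancels the term of (1) that is linear in $g$, an idea that R. Shi et al. (2024) use for sampling weights in full-gradient DPO. Steps then become more accurate as the error falls, and this is enough to keep the rate.

**Theorem 4.1.** *With $\eta=1/(\beta^2\sigma'(u))$, a fixed list of at most $m\big(L+Cn\log^2(n+L)\big)$ triples reaches accuracy $\varepsilon$.*

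**Persistent step errors.** Suppose instead that each step leaves $g'=\rho g$, where an adversary chooses $\rho\in[0,\delta]$ after seeing the selected pair. Accuracy must now be reached against every such adversary.

**Theorem 4.2.** *For $0<\delta\le1/2$, every sampler needs at least*
$$
m\cdot\max\Big\{L,\ \frac{n(L-1)}{2\log(3/\delta)}\Big\}
$$
*steps. For $\varepsilon\le\delta\le n^{-C}$, a fixed list of length $O\big(mL\,(1+\frac{n\log n}{\log(1/\delta)})\big)$ suffices.*

Uniform sampling still needs only $O(mnL)$ steps here, because an inexact step achieves a fraction $1-\rho^2\ge3/4$ of the exact decrease in $\mathrm{Dist}^2$. So no sampler is more than $O(\log(1/\delta))$ times faster. In the range of the upper bound, the best speed-up is of order $\min\{n,\log(1/\delta)\}$, up to a factor $\log n$.

## 5. Discussion

**Conclusion.** In the model used to justify margin-based selection, the best sampler gains one bit of accuracy per pair on each prompt, however many responses there are. Largest-gap selection improves on uniform sampling by a constant factor in the worst case. Planning the order of the pairs improves on both by a factor of order $n$.

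**Limitations and future work.** The results concern tabular policies with exact preference probabilities and access to all pairs. Our gain appears only once $L$ exceeds a constant multiple of $\log n$, and we have not optimized the constants. In view of Theorem 4.2, we do not propose the schedule for noisy LLM training. Our lower bounds are worst-case statements for the specified update rules. The exact order of the second term, $T_{fix}-mL$, remains open.

## Impact Statement

This is a theoretical study of an idealized optimization model, and we foresee no direct societal risk from it.

## References

Boyd, S., Ghosh, A., Prabhakar, B., and Shah, D. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6), 2006.

Chatterjee, S., Diaconis, P., Sly, A., and Zhang, L. A phase transition for repeated averages. *Annals of Probability*, 50(1), 2022.

Coviello Gonzalez, M. and Chrobak, M. Towards a theory of mixing graphs: A characterization of perfect mixability. arXiv:1806.08875, 2018.

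Goldschmidt, R. E. *Applications of Division by Convergence*. Master's thesis, MIT, 1964.

Han, J., Goyal, V., and Ma, W. Which pairs to compare for LLM post-training? arXiv:2606.19607, 2026.

Huang, K., Wu, J., Chen, Z., Wang, X., Gao, J., Ding, B., Wu, J., He, X., and Wang, X. Larger or smaller reward margins to select preferences for alignment? arXiv:2503.01864, 2025.

Jungers, R. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

Kim, J., Yun, J., Lee, J. D., and Jun, K.-S. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

Moulton, D. Averaging points two at a time. Seminar abstract, web.math.princeton.edu/~pds/abs/moulton8s, n.d.

Rafailov, R., Sharma, A., Mitchell, E., Manning, C. D., Ermon, S., and Finn, C. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

Shi, G., Li, B., Johansson, M., and Johansson, K. H. Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking*, 2016. arXiv:1206.0992.

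Shi, R., Zhou, R., and Du, S. S. The crucial role of samplers in online direct preference optimization. arXiv:2409.19605, 2024.

Takezawa, Y., Sato, R., Bao, H., Niwa, K., and Yamada, M. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.

Thies, W., Urbanski, J. P., Thorsen, T., and Amarasinghe, S. Abstraction layers for scalable microfluidic biocomputing. *Natural Computing*, 7, 2008.

## A. Related Work

**Samplers for DPO.** The model and the averaging form of its update come from Huang et al. (2025). R. Shi et al. (2024) obtain quadratic convergence with designed sampling distributions, but each of their exact-gradient steps involves all pairs. Kim et al. (2026) and Han et al. (2026) design comparison distributions to reduce statistical error. We instead count single-pair updates and optimize their order.

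**Pairwise Averaging.** Random pair selection is analyzed by Boyd et al. (2006) and Chatterjee et al. (2022), and takes order $n\log(1/\varepsilon)$ steps in mean square. Moulton (n.d.), following a question of McKay, announces sharp bounds for repeatedly averaging the two farthest points in Euclidean space. On the line, this is the largest-gap rule. Coviello Gonzalez and Chrobak (2018) characterize the inputs with dyadic entries and dyadic mean that can be averaged exactly.

If the mixing weights can also be designed, exact consensus is possible for every $n$ (Takezawa et al., 2023). In our setting that would mean designing the learning rates along with the sampler, whereas line search fixes every weight at $1/2$.

**Sources of the Techniques.** We take hypercube averaging and the diagonal bound in Appendix B.2 from G. Shi et al. (2016). Our bound $T_{opt}\ge mL$ is a quantitative form of their divisibility obstruction. Takezawa et al. (2023) also correct the sum of a power-of-two block before averaging it, using designed weights. The digit-by-digit procedure in Lemma B.3(b) adapts the mixing algorithm of Thies et al. (2008). Identity (3) is classical and underlies the division method of Goldschmidt (1964). The new ingredients are the amplification of a marker and the four-response multiplier, which together evaluate (3) at one averaging per bit.

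## B. Convergence Rates of DPO with Optimal Samplers

### B.1 Construction of a Block

Let $s=n-N$, so that $1\le s<N$. Throughout, $v=\mathbf 1_p-\mathbf 1_q$ and $a=|A|$. The letter $c$ denotes a scalar whose value does not matter.

**Lemma B.1 (Collapse).** *For every set $B$ of size $N$, there are a word $K_B$ of length $N\log N$ and a set $S_B$ of size $s$ such that, for all $z$,*
$$
K_Bz=c\mathbf 1+\frac n{N^2}\,\phi_B(z)\,\mathbf 1_{S_B}.
$$
*Consequently, for any two such sets $B_0,B$ and any word $M$,*
$$
\|K_BMK_{B_0}\|_c\le\big|\phi_B(M\mathbf 1_{S_{B_0}})\big|. \tag{4}
$$

*Proof.* Since $\phi_B$ vanishes on constants, we may assume that $z$ has mean zero. Averaging $B$ exactly makes its entries $\phi_B(z)/N$. Fix $S_B\subset B$ of size $s$, and average the $N$ entries outside $S_B$. They become $-s\phi_B(z)/N^2$. The two values differ by $n\phi_B(z)/N^2$, which proves the first claim.

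The indicator of a set of size $s$ or $N$ has centered norm $\sqrt{Ns/n}$. Hence $|\phi_{B_0}(z)|\le\sqrt{Ns/n}\,\|z\|_c$ by Cauchy–Schwarz. Applying the first claim twice gives (4) with the extra factor $(n/N^2)^2(Ns/n)=ns/N^3$. This factor is at most 1, because $ns<2N^2\le N^3$. ∎

**Lemma B.2 (Amplification).** *Let $n\ge5$, $|S|=s$, and let $D\ge0$ be an integer. A word of length $O(n(D+1))$ maps $\mathbf 1_S$ to*
$$
c\mathbf 1+h\big(\mathbf 1_A+2^{D'}v\big),\qquad p,q\in A,\quad D'\in\{D,D+1\},\quad |h|\le2^{-D}.
$$
*Here $n/2+1\le a\le n-1$ and $n'\nmid a$. Moreover, $a=4$ if $n\in\{5,6\}$, and $a\ge6$ if $n\ge7$.*

*Proof.* Match the members of $S$ with distinct partners outside $S$. Average all matched pairs except one, $\{p,q\}$ with $p\in S$. This gives $\frac12(\mathbf 1_A+v)$ with $a=2s$. We have $2\le a\le n-1$, and $n'\nmid a$ because $a\equiv-2N\pmod{n'}$.

Words commute with shifting and scaling, so it suffices to describe moves starting from $\mathbf 1_A+\kappa v$. Since $n'\nmid a$, we have $2a\ne n$, and exactly one of the following moves applies.

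**(M1) $2a\ge n+2$.** Average each of the $n-a$ entries outside $A$ with its own member of $A\setminus\{p,q\}$. The untouched set $A'$ contains $p,q$ and has size $2a-n$. The result is
$$
\tfrac12\mathbf 1+\tfrac12(\mathbf 1_{A'}+2\kappa v).
$$

**(M2) $2a<n$.** Average each member of $A$ with its own partner outside $A$. The partners of $p$ and $q$ now hold $(1\pm\kappa)/2$. Average these two partners with each other. Let $A'$ consist of $A$ and all the partners, so that $|A'|=2a$. The result is
$$
\tfrac12(\mathbf 1_{A'}+\kappa v).
$$

**(M3) $2a=n+1$.** Here $a\ge3$. Set aside one member of $A\setminus\{p,q\}$, and perform the steps of (M2) on the other $a-1=n-a$ members. Let $A'$ consist of all indices except the one set aside. The result is
$$
\mathbf 1-\tfrac12(\mathbf 1_{A'}-\kappa v).
$$
Exchange the names of $p$ and $q$.

Each move returns a vector of the form (2), shifted and multiplied by $\pm\frac12$. Move (M1) doubles the amplitude, and the other moves preserve it. The new size lies in $[2,n-1]$ and is congruent to $\pm2a$ modulo $n$. It is therefore not divisible by $n'$, and the process can continue.

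Before each (M1) there is a run of (M2) moves, possibly empty, followed by at most one (M3). Since $a$ doubles along the run, these moves and the (M1) cost $O(n)$ steps in total.

Stop as soon as $D$ moves of type (M1) have been made and $2a\ge n+2$. For $n=5$ this forces $a=4$. It also does so for $n=6$, where $a$ is always even. For $n\ge9$ it forces $a\ge6$. For $n=7$ we have $a\in\{5,6\}$. If $a=5$, make two further moves, which take the size through $5\to3\to6$ and double the amplitude once more. ∎

The next lemma uses only pairs inside $A$. Such pairs fix $\mathbf 1_A$, so we only need to follow the marker. Its position in $A$ may change.

**Lemma B.3 (Tuning).**

*(a) If $a\ge4$, the amplitude can be multiplied by $1/2$ in 3 steps, by $3/8$ in 5 steps, and by $(1+2^{-f})/8$ in $f+5$ steps for every even $f\ge2$.*

*(b) Let $a\ge\max\{6,n/2+1\}$, and let $\gamma\in(0,1)$ have at most $2n$ binary digits. In $O(n)$ steps, the amplitude can be multiplied by $2^{-\lambda}\gamma$ for some integer $0\le\lambda\le32\log n$.*

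*Proof.* (a) By linearity, start from the four entries $(16,-16,0,0)$. We list entries up to order. Averaging each nonzero entry with a zero gives $(8,8,-8,-8)$, and one more step gives $(8,-8,0,0)$. This is the factor $1/2$.

For the other factors, use the single steps
$$
(16,-16,0,0)\to(8,8,0,-16)\to(8,4,4,-16)\to(8,4,-6,-6)\to(1,1,4,-6).
$$
From $(8,4,-6,-6)$ we can instead go to $(6,6,-6,-6)$ and then to $(6,-6,0,0)$. This is the factor $3/8$.

The vector $(1,1,4,-6)$ is the case $w=1$ of
$$
(2-w,\;2-w,\;2+2w,\;-6).
$$
Averaging $2-w$ with $2+2w$ gives the same form with $w$ replaced by $-w/2$. After $f-1$ such steps, $w=-2^{1-f}$. Now average $2+2w$ with $-6$, which gives two copies of $-(2-w)$. One more step gives $(2-w,-(2-w),0,0)$. The factor is $(2-w)/16=(1+2^{-f})/8$, and the number of steps is $4+(f-1)+2$.

(b) Choose $R=\lfloor a/2\rfloor\ge\max\{3,n/4\}$ disjoint ordered pairs in $A$, one of which is $(p,q)$. Call them *registers*. A register *holds* $w$ if its entries are $(w,-w)$. One step *erases* a register to zero. Two steps *mix* two registers, so that both hold the average of their contents.

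Let $H=\lfloor\log(R-1)\rfloor\ge1$. Then $2^H-1\ge2^{H-1}\ge R/4\ge n/16$. We maintain a source register holding $w$ and an accumulator holding $\omega w$, with all other registers empty. Initially the source is the marker and $\omega=0$. A *pass* consists of the following operations.

1. Halve the accumulator $H$ times. Each time, mix it with an empty register and then erase that register.
2. By $2^H-1$ mixings with empty registers, spread the source over $2^H$ registers other than the accumulator. Each copy holds $2^{-H}w$.
3. Read the next $2^H-1$ digits of $\gamma$, or all remaining digits if there are fewer, starting from the least significant. For each digit, take an unused copy and erase it if the digit is 0. Mix it with the accumulator, and then erase it.
4. Keep one unused copy as the new source and erase any others.

Relative to the new source $2^{-H}w$, the first two operations preserve $\omega$. Reading a digit $\chi$ replaces $\omega$ by $(\omega+\chi)/2$. After at most $2n/(n/16)=32$ passes, all digits have been read and $\omega=\gamma$.

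Erase the source. The accumulator is now the required marker, with $\lambda$ equal to $H$ times the number of passes. Each pass takes $O(n)$ steps. ∎

**Proposition B.4 (Block).** *For every integer $J\ge0$ and $\ell=d2^J$, there is a word $W$ of length at most $\ell+Cn(\log n+J)$ with $\|W\|_c\le2^{-\ell}$.*

*Proof.* For $n=3$, alternate the pairs $\{1,2\}$ and $\{2,3\}$. After the first step the centered vector is a multiple of $(1,1,-2)$. Each later step permutes it and multiplies it by $-1/2$, so $\ell+1$ steps suffice.

Let $n\ge5$. Fix any set $B_0$ of size $N$. We construct $M$ and $B$ for use in (4).

*Amplification.* Begin $M$ with the word of Lemma B.2 for $S=S_{B_0}$ and $D=33\lceil\log n\rceil+3J$. For the resulting set $A$, define
$$
j=\min\{N,a-1\},\qquad \tau=\frac{aN}n-j,\qquad \alpha=|\tau|(1-2^{-d}).
$$
Both $aN/n$ and $j$ lie in $(0,N]$. The former is not an integer, because $n'\nmid a$. Hence $0<|\tau|<N$.

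Since $n\tau$ is an integer and $n'\mid 2^d-1$, the number $2^{\nu+d}\alpha$ is an integer. Thus $\gamma=\alpha/N\in(0,1)$ has at most $\nu+d+\log N\le2n$ binary digits.

*Tuning.* First multiply the amplitude by $2^{-\lambda'}\alpha$, for some integer $0\le\lambda'\le33\lceil\log n\rceil$. For $n\ge7$, Lemma B.3(b) does this with $\lambda'=\lambda+\log N$. For $n=5$ we have $\alpha=3/16$, and for $n=6$ we have $\alpha=1/4$. In these two cases Lemma B.3(a) does it with $\lambda'=0$.

Next multiply by $(1+2^{-d2^i})/8$ for $i=0,\dots,J-1$. This is allowed because $d$ is even, and it costs $\ell-d+5J$ steps. Finally, halve the amplitude $D'-\lambda'-3J$ times. This number is nonnegative and is $O(\log n)$. This completes $M$. By (3),
$$
M\mathbf 1_{S_{B_0}}=c\mathbf 1+h(\mathbf 1_A+\kappa v),\qquad \kappa=|\tau|(1-2^{-\ell}),\qquad |h|\le2^{-D}\le\frac1n .
$$

*Cancellation.* Choose $B$ of size $N$ with $|A\cap B|=j$. Let it contain $p$ but not $q$ if $\tau>0$, and $q$ but not $p$ if $\tau<0$. Such a set exists because $1\le j\le a-1$ and $0\le N-j\le n-a$. Then
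$$
\phi_B(\mathbf 1_A+\kappa v)=j-\frac{aN}n+\operatorname{sign}(\tau)\,\kappa=-\tau2^{-\ell}.
$$
By (4), the word $W=K_BMK_{B_0}$ satisfies $\|W\|_c\le|h\tau|2^{-\ell}\le2^{-\ell}$.

The collapses cost $O(n\log n)$ steps, amplification costs $O(n(\log n+J))$, and tuning costs at most $\ell+O(n+J)$. Every choice depended only on $n$ and $J$. ∎

### B.2 Proofs of Theorem 3.1 and Its Corollaries

*Proof of Theorem 3.1.* **Upper bounds.** We construct a word of norm at most $2^{-L}$ and run it on every prompt. Let $Q=\lceil L/d\rceil$.

For the first bound, write $Q$ as a sum of distinct powers $2^J$ and concatenate the corresponding blocks. The norm is at most $2^{-dQ}\le2^{-L}$. The length is at most
$$
dQ+(1+\log Q)\,Cn(\log n+\log Q)=L+O\big(n\log^2(n+L)\big).
$$

For the second bound, use the single block with $J=\lceil\log Q\rceil$. Its length is at most $2(L+d)+O(n\log n+n\log L)$. This is $O(L+n\log n)$, because $n\log L\le n\log n+L$.

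**Lower bound for all samplers.** For each prompt, give reward 1 to one response and reward 0 to the others. Initially, exactly $n-1$ unordered pairs per prompt have gap 1, and all other pairs have gap 0.

After any $t_x$ steps on prompt $x$, the vector $2^{t_x}\xi_x$ has integer entries with sum $-2^{t_x}$. It is not constant, because $n\nmid2^{t_x}$. Pairing its maximal entries with the other entries gives at least $n-1$ unordered pairs whose gap in $\xi_x$ is at least $2^{-t_x}$. So for every realized sequence of $T$ steps, convexity gives
$$
\frac{\mathrm{Dist}_T^2}{\mathrm{Dist}_0^2}\ge\frac1m\sum_x4^{-t_x}\ge4^{-T/m}. \tag{5}
$$
Hence $T_{opt}\ge mL$.

**Lower bound for fixed lists.** Suppose a fixed list reaches accuracy $\varepsilon\le1/n$. Let $W$ be its word on one prompt, and let $t_i$ count the steps of $W$ that involve response $i$. On nonnegative vectors, a step reduces an entry by at most half. Hence $W_{ii}\ge2^{-t_i}$, as observed by G. Shi et al. (2016).

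Take the reward $\mathbf 1_i$ on this prompt and zero on all others. The accuracy guarantee gives $W_{ii}-1/n\le\|W\mathbf 1_i\|_c\le1/n$. Thus $t_i\ge\log n-1$ for every $i$. Summing over responses and prompts gives $T_{fix}\ge\frac{mn}2(\log n-1)$. Together with the preceding bounds, this proves the last claim. ∎

*Proof of Corollary 3.2.* Theorem 3.1 gives $T_{opt}\sim T_{fix}\sim mL$. The first claim follows from the exact uniform rate quoted in §2.

For the second claim, give each prompt $\lfloor n/3\rfloor$ triples of rewards $(1,0,0)$, and give reward $1/3$ to any remaining responses. Up to a common factor, the centered error consists of triples $(2,-1,-1)$ and zeros. However ties are broken, the adversarial sampler averages a $2$ with a $-1$ until no $2$ remains in any prompt.

This takes $m\lfloor n/3\rfloor$ steps and reproduces the initial pattern, permuted and multiplied by $-1/2$. The error decreases strictly at each step, so $T_{adv}\ge m\lfloor n/3\rfloor\lfloor L\rfloor$. ∎

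*Proof of Corollary 3.3.* By (5) with $m=1$, every word of length $t$ has norm at least $2^{-t}$.

Conversely, concatenate the words from the first upper bound of Theorem 3.1 for $L=1,2,3,\dots$. For fixed $n$, the first $k$ words have total length $(1+o(1))k^2/2$, and their product has norm at most $2^{-k^2/2}$. The next word has length $o(k^2)$, and none of its steps increases the error. So the prefix of length $t$ has norm at most $2^{-(1-o(1))t}$. For $m$ prompts, apply each pair to all prompts in turn. ∎

### B.3 Proofs for Inexact Steps

Let $P$ be the averaging matrix of a pair. A step with $g'=\rho g$ acts as $P+\rho(I-P)$. For $|\rho|\le\delta\le1$, this matrix preserves means, has norm at most 1, and is within $\delta$ of $P$. By telescoping, a word $W$ of length $T$ run with such steps satisfies
$$
\|\xi_{\mathrm{end}}\|_c\le\big(\|W\|_c+T\delta\big)\,\|\xi_{\mathrm{start}}\|_c . \tag{6}
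$$
This holds for every realized sequence of values $\rho$, so they may depend on the state.

*Proof of Theorem 4.1.* It suffices to treat one prompt. We have $|\sigma''|<0.097$ everywhere, and $\sigma'(u)>0.196$ for $|u|\le1$. Taylor's theorem in (1) therefore gives
$$
|g'|\le g^2/4. \tag{7}
$$
All initial gaps are at most 1. By induction, the two updated entries lie between their old values, all gaps stay at most 1, and $\|\xi\|_c$ never increases.

Fix an absolute constant $C_1\ge2$ so large that, whenever $b\ge C_1n$, every block with $\ell\le b/2$ has length at most $2^{b/2}/\sqrt n$. This is possible by Proposition B.4.

*Warm-up.* Put $b_0=C_1n$. Theorem 3.1 provides a word of length $T_0=O(n\log n)$ and norm at most $2^{-b_0-1}$. Repeat each of its pairs $k$ times in a row. By (7), these $k$ repetitions act as one step with $|\rho|\le4^{-(2^k-1)}$. Some $k=O(\log n)$ makes this at most $2^{-b_0-1}/T_0$. By (6), after $O(n\log^2n)$ steps we have $\|\xi\|_c\le2^{-b_0}\|\xi^0\|_c$.

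*Main phase.* Suppose we have the guarantee $\|\xi\|_c\le2^{-b}\|\xi^0\|_c$, where $b_0\le b<L$. Since $\|\xi^0\|_c\le\sqrt n$ and $|g|\le\sqrt2\|\xi\|_c$, inequality (7) gives $|\rho|\le\sqrt n\,2^{-b}$ at all later steps.

Run the block whose $\ell=d2^J$ is largest subject to
$$
\ell\le\min\{b/2,\;L-b+n\}.
$$
It exists because both terms are at least $n>d$. By (6) and the choice of $C_1$, it multiplies the error by at most $2^{-\ell}+2^{-b/2}\le2^{-(\ell-1)}$. Replace $b$ by $b+\ell-1$, and repeat until $b\ge L$. The sequence of values of $b$ does not depend on $r$, so the list is fixed.

*Length.* By maximality of $\ell$,
$$
\ell-1\ge\frac\ell2\ge\frac14\min\{b/2,\;L-b+n\}.
$$
Each block therefore multiplies $b$ by at least $9/8$, or multiplies $L-b+n$ by at most $3/4$. Both quantities are monotone, so there are $O(\log(n+L))$ blocks.

No block takes $b$ above $L+n$, so the values of $\ell$ sum to at most $L+n+O(\log(n+L))$. Each block has $O(n\log(n+L))$ further steps. Including the warm-up, the total is at most $L+O(n\log^2(n+L))$. ∎

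*Proof of Theorem 4.2.* **Lower bound.** The bound $mL$ follows from (5), since the adversary may always choose $\rho=0$.

For the other bound, give reward 1 to $\lfloor n/2\rfloor$ responses of each prompt and reward 0 to the rest. All centered entries initially have magnitude in $[1/3,2/3]$. Write the centered entries of the selected pair as $\mu\pm w$. They have magnitude at most $|\mu|+|w|$, and the step turns them into $\mu\pm\rho w$.

- If $|\mu|\ge\delta|w|/2$, the adversary chooses $\rho=0$. Both new magnitudes equal $|\mu|\ge\frac\delta3(|\mu|+|w|)$.
- Otherwise it chooses $\rho=\delta$. Both new magnitudes are at least $\delta|w|/2\ge\frac\delta3(|\mu|+|w|)$.

Each step thus multiplies the product of all $mn$ magnitudes by at least $(\delta/3)^2$. The root mean square is at least the geometric mean, so
$$
\frac{\mathrm{Dist}_T}{\mathrm{Dist}_0}\ge\frac12\Big(\frac\delta3\Big)^{2T/(mn)}.
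$$
Reaching accuracy $2^{-L}$ therefore requires $T\ge mn(L-1)/(2\log(3/\delta))$.

**Upper bound.** Let $b=\log(1/\delta)\le L$. Theorem 3.1 gives a word of norm at most $2^{-b/2}$ and length $T=O(b+n\log n)$. If $\delta\le n^{-C}$ with $C$ large enough, then $T\le2^{b/2}$ and $b\ge4$. By (6), each run of this word multiplies the error by at most $2^{1-b/2}\le2^{-b/4}$. Running it $\lceil4L/b\rceil$ times on each prompt reaches accuracy $\varepsilon$ in $O\big(mL(1+n\log n/b)\big)$ steps. ∎
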